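# A Determinant Proof of Global Convergence for the Hybrid Gauss-Newton Structured BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Zhou and Chen for their hybrid Gauss-Newton structured BFGS method with a backtracking line search. If the residuals are twice continuously differentiable and the initial level set is bounded, then the method either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$. The earlier proof rests on the trace and log-determinant analysis of Byrd and Nocedal. The present one needs only the determinant formula for the BFGS update and a crude linear bound on the norms of the matrices. It uses no trace identity, potential function or angle estimate, and it treats both kinds of iteration in one count.

**Keywords.** Nonlinear least squares, Gauss-Newton method, structured BFGS method, backtracking line search, global convergence.

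**AMS subject classification.** 90C53, 65K05

## 1 Introduction

We consider the nonlinear least squares problem

$$\min_{x\in R^n} f(x)=\frac12\|r(x)\|^2, \tag{1.1}$$

where $r:R^n\to R^m$ is twice continuously differentiable. The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces. If $J(x)$ is the Jacobian of $r$, then

$$g(x):=\nabla f(x)=J(x)^Tr(x),\qquad \nabla^2f(x)=J(x)^TJ(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x). \tag{1.2}$$

For a sequence of iterates $\{x_k\}$ we write

$$g_k=g(x_k),\quad J_k=J(x_k),\quad r_k=r(x_k),\quad s_k=x_{k+1}-x_k.$$

Structured quasi-Newton methods [2, 5] keep the first term of the Hessian in (1.2) and replace the second by a secant approximation. Hybrid methods [4] switch between Gauss-Newton and quasi-Newton iterations. Zhou and Chen [13] combined the two ideas. They approximate the second term by a matrix $A_k$ generated by the BFGS formula

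$$\operatorname{bfgs}(s,A,z)=A-\frac{Ass^TA}{s^TAs}+\frac{zz^T}{z^Ts}. \tag{1.3}$$

When a curvature test fails, they skip the update, as in the cautious method of Li and Fukushima [7], and take a regularized Gauss-Newton step. Their main theorem [13, Theorem 2.1] states that $\liminf_{k\to\infty}\|g_k\|=0$ if the level set is bounded and $J$ is Lipschitz continuous near it. Our purpose is to give a simpler proof of this theorem.

The difficulty is that neither $A_k$ nor $A_k^{-1}$ is known to be bounded. The proof in [13] meets it with a theorem of Byrd and Nocedal [1, Theorem 2.1], which provides positive constants $\beta_i$ such that

$$\beta_1\|s_j\|\le\|A_js_j\|\le\beta_2\|s_j\|,\qquad \beta_3\|s_j\|^2\le s_j^TA_js_j\le\beta_4\|s_j\|^2 \tag{1.4}$$

for a fixed fraction of the indices. That theorem comes from combining the trace and determinant recursions in the potential $\operatorname{tr}A-\ln\det A$, rewriting its increment in terms of the angle between $s_j$ and $A_js_j$, and averaging. The proof in [13] then separates cases according to whether there are infinitely many Gauss-Newton iterations and whether the stepsizes stay away from zero.

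The same potential underlies the textbook analysis of BFGS [8, Section 6.4] and the recent complexity bounds for convex problems in [3, 6, 11]. Of these, Rodomanov's Theorem 4.12 in [11] is the closest to our setting, since it treats backtracking from the unit stepsize. Powell's original analysis [9] uses the trace and the determinant separately. All these arguments rely on the amount by which the negative term in (1.3) lowers the trace. For nonsmooth convex problems, Xie [12] replaces the potential by a hierarchy of principal minors together with comparison energies.

We show that the theorem of Zhou and Chen needs no estimate of this kind. In bounding the size of $A_k$ we discard the negative term in (1.3), which leaves $\|A_k\|=O(k)$. Suppose that the gradients stay away from zero, and let $K$ be the set of iterations at which the model curvature along the search direction exceeds a small threshold. Then two facts conflict.

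- An iteration $k\in K$ lowers $f$ by at least a constant times $1/k$. Hence $\sum_{k\in K}1/k<\infty$.
- Away from $K$ the determinant of $A_k$ at least doubles, although $\det A_k=O(k^n)$. This forces $K$ to contain at least $k/(4\ln k)$ of the first $k$ indices when $k$ is large. Hence $\sum_{k\in K}1/k=\infty$.

The determinant formula and the stepsize estimate below are classical, and we include their proofs. Comparing exponential and polynomial growth of the determinant goes back to Powell [9]. Powell also showed that linearly growing matrices are enough for the convergence of trust region methods [10]. The count itself resembles Chebyshev's lower bound for the number of primes. Our contribution is the observation that this weak count suffices, so that (1.4) and the trace analysis behind it can be dropped. We have not found this argument in the literature.

Section 2 states the algorithm and proves the theorem. Section 3 comments on the scope of the proof.

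## 2 Algorithm and convergence analysis

The following lemma contains everything that we use about the BFGS formula.

**Lemma 2.1.** *Let $A$ be symmetric positive definite and let $z^Ts>0$. Then $A_+=\operatorname{bfgs}(s,A,z)$ is symmetric positive definite, and*

$$\det A_+=\frac{z^Ts}{s^TAs}\det A,\qquad \|A_+\|\le\|A\|+\frac{\|z\|^2}{z^Ts}. \tag{2.1}$$

*Proof.* The symmetric matrix $P=A-Ass^TA/(s^TAs)$ satisfies $Ps=0$. In an orthonormal basis whose first vector is $s/\|s\|$, it therefore has the form $\operatorname{diag}(0,Q)$. If $v^Ts>0$, then $P+vv^T/(v^Ts)$ has first diagonal entry $v^Ts/\|s\|^2$, and the Schur complement of that entry is $Q$. So this matrix has determinant $(v^Ts/\|s\|^2)\det Q$, and it is positive definite exactly when $Q$ is. The choices $v=As$ and $v=z$ give $A$ and $A_+$, which proves definiteness and the determinant formula. The norm bound follows by dropping the negative term in (1.3). □

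We now recall the method of [13].

**Definition 2.1.** Given $\epsilon>0$, put

$$z_k=\frac{\|r_{k+1}\|}{\|r_k\|}(J_{k+1}-J_k)^Tr_{k+1}. \tag{2.2}$$

If $z_k^Ts_k\ge\epsilon\|s_k\|^2$, set

$$A_{k+1}=\operatorname{bfgs}(s_k,A_k,z_k),\qquad B_{k+1}=J_{k+1}^TJ_{k+1}+A_{k+1}. \tag{2.3}$$

Otherwise set

$$A_{k+1}=A_k,\qquad B_{k+1}=J_{k+1}^TJ_{k+1}+\|r_{k+1}\|I. \tag{2.4}$$

**Algorithm 2.1 (GN-SBFGS method [13])**

**Step 1.** Choose $x_0\in R^n$, a symmetric positive definite $A_0$, and constants $\delta,\rho\in(0,1)$ and $\epsilon>0$. Put $B_0=J_0^TJ_0+A_0$ and $k=0$.

**Step 2.** If $g_k=0$, stop. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{2.5}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$ and form $A_{k+1}$ and $B_{k+1}$ by Definition 2.1. Increase $k$ by one and return to Step 2.

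**Remark 2.1.** By Lemma 2.1, each $A_k$ is positive definite. If $g_k\ne0$, then $r_k\ne0$, so $B_k$ is positive definite too. Thus $g_k^Td_k<0$, the line search terminates, $s_k\neq0$ and $f(x_{k+1})<f(x_k)$. In the rest of the section we consider a run that does not stop, so that $g_k\ne0$ for all $k$.

**Assumption A.** The level set $\Omega=\{x\in R^n\mid f(x)\le f(x_0)\}$ is bounded.

All iterates lie in $\Omega$. Since $r$ is twice continuously differentiable and $\Omega$ is contained in a ball, there is $M>0$ such that

$$\|r(x)\|\le M,\qquad\|J(x)\|\le M,\qquad\|J(x)-J(y)\|\le M\|x-y\|\qquad\text{for all }x,y\in\Omega. \tag{2.6}$$

For the same reason, the Lipschitz condition assumed separately in [13] holds automatically.

**Lemma 2.2.** *Under Assumption A there is a constant $C\ge\epsilon$ such that, for all $k\ge1$,*

$$\|A_k\|\le Ck,\qquad\|B_k\|\le Ck,\qquad\det A_{k+1}\ge\frac{\epsilon}{Ck}\det A_k. \tag{2.7}$$

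*Proof.* From (2.2), (2.6) and $\|r_{k+1}\|\le\|r_k\|$ we get $\|z_k\|\le M^2\|s_k\|$. By (2.1), each update therefore adds at most $M^4/\epsilon$ to $\|A_k\|$. Since $\|B_k\|\le M^2+M+\|A_k\|$, the first two bounds hold for a large enough $C\ge\epsilon$. The ratio $\det A_{k+1}/\det A_k$ is at least $\epsilon/\|A_k\|$ in case (2.3) and equals $1$ in case (2.4). This gives the third bound. □

**Lemma 2.3.** *Under Assumption A, for each $\eta>0$ there is $\bar\alpha>0$ such that $\alpha_k\ge\bar\alpha$ whenever $d_k^TB_kd_k\ge\eta\|d_k\|^2$.*

*Proof.* For such $k$ we have $\eta\|d_k\|^2\le-g_k^Td_k\le M^2\|d_k\|$, so $\|d_k\|\le M^2/\eta$. The segments from $x_k$ to $x_k+d_k$ thus lie in one fixed ball, on which $\|\nabla^2f\|\le L$ for some $L>0$. For $0<\alpha\le1$, Taylor's theorem gives

$$f(x_k+\alpha d_k)-f(x_k)\le\alpha g_k^Td_k+\frac L2\alpha^2\|d_k\|^2\le\Big(1-\frac{L\alpha}{2\eta}\Big)\alpha g_k^Td_k.$$

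Hence every trial stepsize $\alpha\le2(1-\delta)\eta/L$ satisfies (2.5), and we may take $\bar\alpha=\min\{1,\,2\rho(1-\delta)\eta/L\}$. □

**Theorem 2.1.** *Let $r$ be twice continuously differentiable and let Assumption A hold. Then Algorithm 2.1 either stops at a stationary point of $f$ or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise there is $\gamma>0$ such that $\|g_k\|\ge\gamma$ for all $k$. Then $\|r_k\|\ge\gamma/M$ by (2.6). Put

$$\eta=\min\{\epsilon/2,\ \gamma/M\},\qquad K=\{k\ge1\mid d_k^TB_kd_k\ge\eta\|d_k\|^2\}.$$

For $k\in K$, the line search and Lemmas 2.2 and 2.3 give

$$f(x_k)-f(x_{k+1})\ge\delta\bar\alpha\,g_k^TB_k^{-1}g_k\ge\frac{\delta\bar\alpha\gamma^2}{Ck}.$$

Since $\{f(x_k)\}$ is decreasing and nonnegative, it follows that

$$\sum_{k\in K}\frac1k<\infty. \tag{2.8}$$

Now let $j\ge1$, and suppose that neither $j$ nor $j+1$ is in $K$. A matrix $B_k$ produced by (2.4) has all its eigenvalues at least $\|r_k\|\ge\eta$, so its index is in $K$. Hence both $B_j$ and $B_{j+1}$ were produced by (2.3). As $s_j$ is a multiple of $d_j$ and $j\notin K$, we obtain

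$$s_j^TA_js_j\le s_j^TB_js_j<\frac\epsilon2\|s_j\|^2\le\frac12z_j^Ts_j.$$

By (2.1), $\det A_{j+1}\ge2\det A_j$.

Let $N(k)$ be the number of elements of $K$ in $[1,k]$. We have shown that the determinant at least doubles for all but at most $2N(k)$ of the indices $j=1,\dots,k-1$. At each remaining index it is multiplied by at least $\epsilon/(Ck)$, by (2.7). Since $\epsilon/(2Ck)<1$,

$$(Ck)^n\ge\det A_k\ge2^{k-1}\Big(\frac{\epsilon}{2Ck}\Big)^{2N(k)}\det A_1. \tag{2.9}$$

Taking logarithms gives $2N(k)\ln(2Ck/\epsilon)\ge k\ln2-O(\ln k)$. So there is $k_0\ge2$ such that $N(k)\ge k/(4\ln k)$ for all $k\ge k_0$. Using $1/j=\sum_{k\ge j}1/(k(k+1))$, we conclude that

$$\sum_{j\in K}\frac1j=\sum_{k\ge1}\frac{N(k)}{k(k+1)}\ge\sum_{k\ge k_0}\frac1{4(k+1)\ln k}=\infty.$$

This contradicts (2.8). □

**Remark 2.2.** The proof does not recover (1.4) by another route. Besides positive definiteness, it uses only that $\|A_k\|=O(k)$ and that $\det A_{k+1}/\det A_k$ is at least $z_k^Ts_k/(s_k^TA_ks_k)$ in case (2.3) and at least $1$ in case (2.4). These properties do not imply (1.4). For example, the matrices $A_k=(k+1)M^2I$ have all of them for any pairs with $\|z_k\|\le M^2\|s_k\|$, yet $\|A_ks_k\|/\|s_k\|\to\infty$.

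## 3 Conclusions

We have proved the global convergence theorem of Zhou and Chen under their hypotheses and for all admissible values of the parameters. The proof follows one scalar, $\det A_k$, and one set of iterations, $K$. It shows that the determinant formula and linear growth of the matrices already force $\liminf_{k\to\infty}\|g_k\|=0$.

The argument is meant for this qualitative statement. It does not give rates like those that the Byrd-Nocedal potential yields in [3, 6, 11]. The local quadratic and superlinear convergence results in [13] are separate theorems under further assumptions, and we have not reproved them.
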